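**Functional Analysis**

Claude

*Autonomous unpublished manuscript*

# Exact convex representations of the calculus of maximal monotone operators: a dichotomy

## Abstract

Call a class of maximal monotone operators on separable Hilbert spaces *stable* if it contains the identity maps and is closed under qualified sums and linear compositions, inversion, translations, positive multiples and graph limits. We show that a stable class has convex representatives obeying the sum and composition rules with equality if and only if it consists of subdifferentials or consists of affine operators. For every other stable class the obstruction already occurs for $X=\mathbb R^2$. It persists if $X$ and $X^*$ are replaced by arbitrary finite dimensional spaces on which matrices act linearly and continuously. We also determine the stable classes: each is defined by linear inequalities in the pairings $\langle x_i^*,x_j\rangle$, and each proper one satisfies one of two three-point inequalities.

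## Résumé

**Représentations convexes exactes du calcul des opérateurs maximaux monotones : une dichotomie.** Nous décrivons les classes d'opérateurs maximaux monotones sur les espaces de Hilbert séparables qui contiennent les identités et sont stables par les opérations usuelles, inversion et limites comprises. Une telle classe admet une représentation convexe respectant exactement les règles de somme et de composition si et seulement si elle ne contient que des sous-différentiels ou que des opérateurs affines.

## Version française abrégée

Une classe d'opérateurs maximaux monotones sur les espaces de Hilbert séparables est dite *stable* si elle contient les identités et si elle est fermée par sommes et compositions linéaires qualifiées, inversion, translations, multiples positifs et limites de graphes.

**Théorème 0.1.** *Toute classe stable est définie par des inégalités $\sum a_{ij}\langle x_i^*,x_j\rangle\geqslant0$ portant sur les familles finies de points du graphe.*

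**Théorème 0.2.** *Pour une classe stable $\mathcal C$, les assertions suivantes sont équivalentes :*

(a) *$\mathcal C$ ne contient que des sous-différentiels, ou ne contient que des opérateurs affines ;*

(b) *ses éléments ont des représentants autoconjugués qui respectent les règles de somme, de composition et d'inversion ;*

(c) *$\mathcal C$ possède un modèle convexe de dimension finie, au sens de la Section 4.*

## 1. Introduction

Maximal monotone operators have been represented by saddle functions (Krauss [13]) and by convex functions on $X\times X^*$ (Fitzpatrick [11], Burachik and Svaiter [9], Penot [15]). The aim of [15] is to derive the calculus of operators from the calculus of convex functions. It is shown there that, in a reflexive space, every maximal monotone operator has an autoconjugate representative. This representative need not be unique. Natural choices are pointed out for special operators, and the calculus rules are proposed as a way of finding others.

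Can representatives be chosen once and for all, so that the operations on operators become the operations on functions? If not, for which operators is this possible, and would a larger space than $X\times X^*$ help?

The earlier results we know of concern particular choices. The sum rule for Fitzpatrick functions is in general only an inequality [3], and it is an equality for linear relations under a qualification condition [5]. Explicit autoconjugate representatives are constructed in [4,12,16] and compared in [6]; the one of [4] is compatible with isometries [10]. Maximality of sums, which has recently been shown to fail in nonreflexive spaces [22], is not at issue here.

We treat all choices at once. In Section 2, four piecewise linear maps of the plane show that no choice of representatives obeys the sum rule. Section 3 describes all the classes which are stable under the calculus, inversion and limits included. The main result, Theorem 4.1, says that among these classes an exact convex calculus exists only for classes of subdifferentials and classes of affine operators. For the other classes it excludes every finite dimensional convex model in the sense of Section 4, with no assumption on how an operator is recovered from its function. Section 5 determines what is possible for Lipschitz maps when inversion is given up.

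## 2. Representatives and the sum rule

Except in Theorem 2.1, spaces are real separable Hilbert spaces, possibly finite dimensional, identified with their duals. Operators are identified with their graphs. An operator is *affine* if its graph is an affine subspace. A *subdifferential* is that of a closed proper convex function. We use the standard facts on resolvents, Yosida approximations and cyclic monotonicity found in [2].

For $z=(x,x^*)$, $w=(y,y^*)$ and a function $g$ on $X\times X^*$, put
$$c(z):=\langle x^*,x\rangle,\qquad [z,w]:=\langle x^*,y\rangle+\langle y^*,x\rangle,\qquad g^\#(z):=\sup_w\{[z,w]-g(w)\}.$$
A *representative* of a maximal monotone operator $M$ is a closed convex function $q\geqslant c$ with $\{q=c\}=M$. It is *autoconjugate* if $q^\#=q$. With $\iota_M$ the indicator function of $M$, the functions $f_M:=(c+\iota_M)^\#$ and $p_M:=f_M^\#$ are representatives, and every representative satisfies $f_M\leqslant q\leqslant p_M$ [9,11,15].

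A sum $S+T$ is *qualified* if $\mathbb R_+(\operatorname{co}\operatorname{dom}S-\operatorname{co}\operatorname{dom}T)=X$. A composition $A^{\mathsf T}NA$, with $A:X\to Y$ linear and continuous, is *qualified* if $\mathbb R_+(\operatorname{co}\operatorname{dom}N-R(A))=Y$. Qualified sums and compositions of maximal monotone operators are maximal monotone [15]. The corresponding rules for a choice of representatives $M\mapsto q_M$ are
$$q_{S+T}(x,x^*)=(q_S\,\square\,q_T)(x,x^*):=\inf_{y^*}\{q_S(x,y^*)+q_T(x,x^*-y^*)\},\tag{1}$$
$$q_{A^{\mathsf T}NA}(x,x^*)=\inf\{q_N(Ax,y^*):A^{\mathsf T}y^*=x^*\},\tag{2}$$
$$q_{M^{-1}}(x^*,x)=q_M(x,x^*).\tag{3}$$

**Theorem 2.1.** *Let $X$ be a Banach space of dimension at least two. There are Lipschitz monotone maps $S_1,\dots,S_4:X\to X^*$ with $S_1+S_2=S_3+S_4$, and a point $z$, such that for all representatives $q_k$ of $S_k$*
$$(q_1\,\square\,q_2)(z)=+\infty,\qquad (q_3\,\square\,q_4)(z)\leqslant 1/10 .$$
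*Thus no choice of representatives satisfies* (1), *even at the level of effective domains.*

*Proof.* First let $X=\mathbb R^2$, and put
$$S_k(s,t):=(k^2s,\ t+2k|s|)\quad(k=1,2),\qquad S_3(s,t):=(0,\ \min(t,0)/5),\qquad S_4:=S_1+S_2-S_3 .$$
The map $S_3$ is monotone. So are the others, since the symmetric parts of their Jacobians are
$$\begin{pmatrix}k^2&\pm k\\ \pm k&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}5&\pm3\\ \pm3&\theta\end{pmatrix},\qquad\theta\in\{2,9/5\}.$$
Let $x^*:=(0,-1/10)$ and $z:=(0,x^*)$. Then $z$ is the midpoint of the two points of $S_3$ lying over $(0,\pm1)$, where $c$ equals $0$ and $1/5$. Hence $q_3(z)\leqslant1/10$, while $q_4(0,0)=0$.

For $k=1,2$ the quantity $\langle S_k(s,t),(s,t)\rangle=(k|s|+t)^2$ vanishes at $y_\pm:=r(\pm1/k,-1)$ for every $r>0$. Thus $q_k(0,y^*)\geqslant f_{S_k}(0,y^*)\geqslant\langle y^*,y_\pm\rangle$. Averaging over the two signs gives $q_k(0,y^*)\geqslant-ry_2^*$. Therefore $(q_1\square q_2)(z)\geqslant r/10$ for every $r$.

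For general $X$, take a continuous linear surjection $A:X\to\mathbb R^2$ and a linear right inverse $B$. Repeat the argument with the maps $A^{\mathsf T}S_kA$, the point $(0,A^{\mathsf T}x^*)$, and the images under $B$ of the vectors used above. ∎

There are two situations in which all three rules hold. The first is Example 5 of [15]. The second is close to [5,6].

**Proposition 2.2.** *Put $q_{\partial\varphi}(x,x^*):=\varphi(x)+\varphi^*(x^*)$ on the class of subdifferentials, and $q_M:=2f_M-c$ on the class of affine maximal monotone operators. On each class these are autoconjugate representatives. They satisfy* (3), *and* (1), (2) *for qualified sums and compositions.*

*Proof.* Rule (3) is clear. Both choices are additive on products of operators, and a sum is the composition of a product with the diagonal map. So (1) follows from (2). For subdifferentials, autoconjugacy is immediate, and (2) is the chain rule of convex analysis [1].

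For affine operators we use [15, Proposition 4.1]: if $G$ is closed proper convex on $Y\times Y^*$ and $\mathbb R_+\operatorname{pr}_Y(\operatorname{dom}G)-R(A)=Y$, then the operation on the right of (2), applied to $G$, commutes with $\#$. For affine $N$ the function $c+\iota_N$ is closed and convex, and these functions trivially satisfy (2). Hence the functions $f_N$ satisfy (2). So do the functions $2f_N-c$, because $\langle y^*,Ax\rangle=\langle A^{\mathsf T}y^*,x\rangle$.

It remains to show that $q:=2f_M-c$ is autoconjugate; its contact set with $c$ is clearly $M$. The formula
$$(g^\#-c)(z)=\sup_w\{-c(z-w)-(g-c)(w)\}$$
allows us to translate, so let $M$ be linear. Use the coordinates $u=(x+x^*)/\sqrt2$, $v=(x-x^*)/\sqrt2$. Then $c=\frac12(|u|^2-|v|^2)$, and $M$ is the graph $v=\Theta u$ of a linear contraction. We have
$$f_M(z)=\sup_a\{\langle u-\Theta^{\mathsf T}v,a\rangle-\tfrac12\langle(I-\Theta^{\mathsf T}\Theta)a,a\rangle\},$$
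$$(f_M-c)(z)=\sup_a\tfrac12\{|v-\Theta u+\Theta a|^2-|a|^2\}=\sup_b\{\langle v-\Theta u,b\rangle-\tfrac12\langle(I-\Theta\Theta^{\mathsf T})b,b\rangle\}.$$
Let $\Sigma(u,v):=(\Theta^{\mathsf T}v,\Theta u)$, a self-adjoint contraction. Adding the two formulas gives
$$q(z)=\sup_\zeta\{\langle(I-\Sigma)z,\zeta\rangle-\tfrac12\langle(I-\Sigma^2)\zeta,\zeta\rangle\}.$$
Represent $\Sigma$ as multiplication by a function $\sigma$ on an $L^2$ space. Then $q(z)=\frac12\int\frac{1-\sigma}{1+\sigma}z^2$, with weight $+\infty$ where $\sigma=-1$ and the convention $\infty\cdot0=0$. Its Hilbertian conjugate $q^*$ has the reciprocal weight, so it is obtained by replacing $\Sigma$ by $-\Sigma$. The reflection $R(u,v):=(u,-v)$ satisfies $R\Sigma R=-\Sigma$ and $[z,w]=\langle Rz,w\rangle$. Hence $q^\#(z)=q^*(Rz)=q(z)$. ∎

## 3. Stable classes

A class $\mathcal C$ of maximal monotone operators is *stable* if:

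- it contains the identity map of every space;
- it is closed under inversion, multiplication by positive numbers and translations of the graph;
- it is closed under qualified sums and qualified compositions;
- it contains every maximal monotone operator whose resolvent is a pointwise limit of a sequence of resolvents of members of $\mathcal C$.

Such a class contains the resolvents of its members, their Yosida approximations $M_\lambda:=(M^{-1}+\lambda I)^{-1}$ and their dilates $nM(\cdot/n)$. It also contains their products, since a product is a qualified sum of two compositions with projections.

The *Gram matrix* of points $z_i=(x_i,x_i^*)$, $1\leqslant i\leqslant m$, is $G_{ij}:=\langle x_i^*,x_j\rangle$. A *test* is a square matrix $a$ whose rows and columns have zero sums. An operator *satisfies* $a$ if $\sum a_{ij}G_{ij}\geqslant0$ for all tuples of points of its graph. Monotonicity and $n$-cyclic monotonicity are tests.

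**Theorem 3.1.** *A maximal monotone operator belongs to a stable class $\mathcal C$ if and only if it satisfies every test satisfied by all members of $\mathcal C$. Conversely, every set of tests which is closed under transposition and is satisfied by the identity maps defines a stable class.*

The converse part is a form of Tellegen's theorem for electrical networks. The direct part rests on the next lemma. Its first assertion is essentially the variational composition of [14], and Gram matrices are used to make interpolation problems convex in [20]. Let $\mathcal G_m$ be the set of Gram matrices of $m$-tuples of points lying on a member of $\mathcal C$.

**Lemma 3.2.** *Let $\mathcal C$ be stable.*

(a) *If $N\in\mathcal C$ acts on $Y$, $A:X\to Y$ is linear, $\dim X<\infty$ and $A^{\mathsf T}NA\neq\emptyset$, then some member of $\mathcal C$ contains $A^{\mathsf T}NA$.*

(b) *In any space, an $m$-tuple whose Gram matrix is in $\mathcal G_m$ lies on a member of $\mathcal C$.*

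(c) *$\mathcal G_m$ is a closed convex cone containing all matrices of the form $(\alpha_i+\beta_j)$.*

*Proof.* (a) The map $A^{\mathsf T}N_\lambda A$ belongs to $\mathcal C$; let $R_\lambda$ be its resolvent. Given $y^*\in N(Ax)$, put $x_\lambda:=R_\lambda(x+A^{\mathsf T}y^*)$ and $y_\lambda^*:=N_\lambda(Ax_\lambda)$. Then $y_\lambda^*\in N(Ax_\lambda-\lambda y_\lambda^*)$ and $A^{\mathsf T}(y_\lambda^*-y^*)=x-x_\lambda$. By monotonicity,
$$0\leqslant-|x_\lambda-x|^2-\lambda\langle y_\lambda^*-y^*,y_\lambda^*\rangle\leqslant-|x_\lambda-x|^2+\lambda|y^*|^2/4 .$$
So $x_\lambda\to x$. By Ascoli's theorem, $R_\lambda$ converges pointwise along some sequence $\lambda\to0$. The limit is firmly nonexpansive, hence is the resolvent of some $M\in\mathcal C$. This $M$ contains every point $(x,A^{\mathsf T}y^*)$ as above.

(b) Let $G$, with rows $G_i$, be the Gram matrix of points $(y_i,y_i^*)$ of $N\in\mathcal C$. Define $A:\mathbb R^m\to Y$ by $Ae_j:=y_j$. By (a), some $M_G\in\mathcal C$ contains the points $(e_i,G_i)$.

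Now let $(x_i,x_i^*)$ have Gram matrix $G$. Let $X_0$ be the span of all the $x_i$ and $x_i^*$, and define $B:\mathbb R^m\to X_0$ by $Be_j:=x_j$. Since $B^{\mathsf T}x_i^*=G_i$, the operator $BM_G^{-1}B^{\mathsf T}$ contains the points $(x_i^*,x_i)$. Apply (a), invert, and compose with the orthogonal projection onto $X_0$.

(c) Products and positive multiples make $\mathcal G_m$ a convex cone. If $G^n\to G$ with $G^n\in\mathcal G_m$, the resolvent of $M_{G^n}$ sends $e_i+G_i^n$ to $e_i$. Ascoli's theorem gives a member of $\mathcal C$ through the points $(e_i,G_i)$, so $G\in\mathcal G_m$. Finally $\mathcal C$ contains the zero map on $\mathbb R$, hence the operators $\mathbb R\times\{1\}$ and $\{1\}\times\mathbb R$. These give the matrices $(\beta_j)$ and $(\alpha_i)$. ∎

*Proof of Theorem 3.1.* By (c), the dual cone of $\mathcal G_m$ consists of the tests of size $m$ satisfied by $\mathcal C$. If $M$ satisfies all of these for all $m$, its Gram matrices belong to the cones $\mathcal G_m$ by the bipolar theorem. Let $(x_i,x_i^*)$ be a dense sequence in $M$. By (b), some $M^n\in\mathcal C$ contains its first $n$ terms. The resolvents of $M^n$ and $M$ agree at $x_i+x_i^*$ for $i\leqslant n$. These vectors are dense in $X$ and resolvents are nonexpansive, so the resolvents converge pointwise. Thus $M\in\mathcal C$.

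Conversely, Gram matrices are added by sums, preserved by compositions, scaled by positive multiples and transposed by inversion. Translations change them by matrices $(\alpha_i+\beta_j)$, on which tests vanish. Every point of a limit operator is a limit of points of the approximating operators, so tests pass to limits. ∎

For three points $z_0,z_1,z_2$ write $d_{ij}:=c(z_i-z_j)$, and consider the tests
$$\langle x_1^*-x_0^*,x_2-x_0\rangle-\langle x_2^*-x_0^*,x_1-x_0\rangle\leqslant K(d_{01}+d_{02}+d_{12}),\tag{$A_K$}$$
$$d_{12}\leqslant K(d_{01}+d_{02}).\tag{$B_K$}$$
The first is a weak form of angle-boundedness [8]. The second is a quasi-triangle inequality. For $K\geqslant2$ each defines a stable class; for inversion in $(A_K)$, exchange $z_1$ and $z_2$. The next result is an analogue of Post's completeness criterion for Boolean functions [17].

**Theorem 3.3.** *A stable class $\mathcal C$ omits some maximal monotone operator if and only if, for some $K$, all its members satisfy $(A_K)$ or all its members satisfy $(B_K)$.*

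*Proof.* The rotation $J(s,t):=(-t,s)$ violates every $(A_K)$. The normal cone operator $N_+$ of $\mathbb R_+$ violates every $(B_K)$. This proves sufficiency.

Suppose that $\mathcal C$ satisfies none of these tests. We use two remarks. First, if $c$ vanishes on the convex hull of some points of a maximal monotone $M$, then this hull lies in $M$, because $c\leqslant p_M\leqslant0$ there. Second, let $Q$ be a maximal monotone operator whose graph is a cone. If $M\in\mathcal C$ contains a neighbourhood of $0$ in $Q$, then the dilates of $M$ converge to $Q$, so $Q\in\mathcal C$.

Let $\mathcal G$ be the closed convex cone of the $2\times2$ matrices which belong to $\mathcal G_3$ after a zero first row and column are added. It contains the Gram matrix of $(z_1-z_0,z_2-z_0)$ for every triple on a member of $\mathcal C$.

The failure of every $(A_K)$ gives matrices in $\mathcal G$ with $G_{12}-G_{21}=2$ for which the nonnegative numbers $G_{11}$, $G_{22}$ and $G_{11}+G_{22}-G_{12}-G_{21}$ tend to $0$. Hence
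$$\Gamma:=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\in\mathcal G .$$
Exchanging the two points shows that $-\Gamma\in\mathcal G$. By Lemma 3.2(b), a member of $\mathcal C$ contains the points of $J$ lying over $0,e_1,e_2$. It therefore contains the triangle they span. Translating the barycentre to the origin and dilating, we get $J\in\mathcal C$.

The failure of every $(B_K)$ gives matrices in $\mathcal G$ with $G_{11},G_{22}\to0$ and $G_{12}+G_{21}\to-1$. Subtracting $G_{12}\Gamma$ and passing to the limit gives
$$\begin{pmatrix}0&0\\-1&0\end{pmatrix}\in\mathcal G .$$
So a member of $\mathcal C$ on $\mathbb R$ contains $(0,0)$, $(1,0)$ and $(0,-1)$. It contains the segments joining the first of these points to the other two, whence $N_+\in\mathcal C$.

Let $a$ be a test satisfied by $\mathcal C$, and let $i\neq j$. Take all points other than $z_i,z_j$ equal to $0$. The points $z_i=(0,-1)$, $z_j=(1,0)$ of $N_+$ give $a_{ij}\leqslant0$, the sign condition of [21]. The points of $J$ over $e_1,e_2$, taken in both orders, give $a_{ij}=a_{ji}$. Consequently
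$$\sum a_{ij}G_{ij}=\sum_{i<j}|a_{ij}|\,c(z_i-z_j),$$
and every monotone operator satisfies $a$. Theorem 3.1 concludes the proof. ∎

**Example 1.** The smallest stable class containing $N_+$ is the class of all subdifferentials. Indeed, a test with nonpositive off-diagonal entries is a nonnegative multiple of $I-P$ with $P$ doubly stochastic. By Birkhoff's theorem it follows from cyclic monotonicity.

**Example 2.** The single map $S_1(s,t)=(s,t+2|s|)$ generates all maximal monotone operators on separable Hilbert spaces. Its points over $0,(n,-n),(0,1)$ violate $(A_K)$ when $n>K$. Its points over $0,(1,-1),(-1,-1)$ violate every $(B_K)$.

## 4. Other representations

Theorem 2.1 concerns functions on $X\times X^*$ which majorize $c$ and touch it along the graph. We now drop these requirements and keep only the form of the operation in [15, Proposition 4.1].

Let $\mathcal L$ be the set of members of a stable class $\mathcal C$ which are Lipschitz maps $\mathbb R^2\to\mathbb R^2$. A *finite dimensional convex model* of $\mathcal C$ consists of:

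- finite dimensional spaces $U$ and $V$;
- linear maps $U_A:U\to U$ and $V_A:V\to V$, depending continuously on the $2\times2$ matrix $A$, with $U_I=I$, $V_I=I$, $U_{AB}=U_AU_B$ and $V_{AB}=V_AV_B$;
- an injective map $M\mapsto F_M$ from $\mathcal L$ into the closed proper convex functions on $U\times V^*$.

For all $S,T\in\mathcal L$ and all $A$, we require $F_{S+T}$ and $F_{A^{\mathsf T}SA}$ to be the lower semicontinuous hulls of, respectively,
$$(u,v^*)\mapsto\inf_{w^*}\{F_S(u,w^*)+F_T(u,v^*-w^*)\},\tag{4}$$
$$(u,v^*)\mapsto\inf\{F_S(U_Au,w^*):V_A^{\mathsf T}w^*=v^*\}.\tag{5}$$
The case $U=V=\mathbb R^2$, $U_A=V_A=A$ is that of representatives and, after partial conjugation, of Krauss' saddle functions. The definition also allows any finite number of copies of $X$ and $X^*$, and liftings to tensor powers.

**Theorem 4.1.** *For a stable class $\mathcal C$ the following assertions are equivalent:*

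(a) *all members of $\mathcal C$ are subdifferentials, or all members of $\mathcal C$ are affine;*

(b) *the members of $\mathcal C$ have autoconjugate representatives satisfying* (3), *and* (1), (2) *for qualified sums and compositions;*

(c) *the members of $\mathcal C$ have representatives satisfying* (1), (2) *for qualified sums and compositions;*

(d) *$\mathcal C$ has a finite dimensional convex model.*

Proposition 2.2 gives (a)⇒(b), and (b)⇒(c)⇒(d) is clear. The proof of (d)⇒(a) uses the *shears*
$$H_{\alpha,\beta,\psi}(s,t):=(\alpha s,\ \beta t+\psi(s)),\qquad\alpha,\beta\geqslant0,\quad\psi:\mathbb R\to\mathbb R\ \text{Lipschitz}.$$

**Lemma 4.2.** *If a stable class $\mathcal C$ does not satisfy* (a), *it contains a shear with $\psi$ not affine.*

*Proof.* Some member of $\mathcal C$ violates a cyclic monotonicity inequality. So does its Yosida approximation for small $\lambda$, and so does the compression of this approximation to a suitable finite dimensional subspace. This gives a Lipschitz map in $\mathcal C$, on a Euclidean space, which is not a gradient. By Rademacher's theorem and Poincaré's lemma, it has a nonsymmetric derivative $L$ at some point. Translating and dilating, we get $L\in\mathcal C$.

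Take a plane on which the skew part of $L$ is nonzero, and a basis of it which is orthonormal for the symmetric part of $I+L$. Composition gives $I+\varepsilon J\in\mathcal C$ for some $\varepsilon\neq0$.

In any finite dimension, the matrices $B$ such that $\lambda I+B\in\mathcal C$ for all large $\lambda$ form a convex cone. It contains the symmetric matrices, because $A^{\mathsf T}A\in\mathcal C$ for every $A$. It contains $\pm(e_ie_j^{\mathsf T}-e_je_i^{\mathsf T})$, as one sees by composing $I+\varepsilon J$ with $x\mapsto(x_i,x_j)$ or $x\mapsto(x_j,x_i)$ and adding a diagonal matrix. Hence it contains all matrices.

Some member of $\mathcal C$ is not affine. Compressing its resolvent, we get a nonaffine Lipschitz map $N\in\mathcal C$ on some $\mathbb R^n$. Then $(I+N)^{-1}$ is not affine, so there are $w_0,a,b\in\mathbb R^n$ for which
$$\psi(s):=\langle b,(I+N)^{-1}(w_0+sa)\rangle$$
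is not affine. On $\mathbb R^2\times\mathbb R^n$ consider
$$P(s,t,w):=\big(\lambda^2s,\ \lambda^2t+\langle b,w\rangle,\ w-sa+N(w)-w_0\big).$$
Put $\Delta(s,t,w):=(\lambda s,\lambda t,w)$ and $B(s,t,w):=(0,\langle b,w\rangle,-sa)$. Then $P$ is the sum of $\Delta(I+\lambda^{-1}B)\Delta$ and the map $(0,0,N(w)-w_0)$. For large $\lambda$, therefore, $P$ belongs to $\mathcal C$ and is strongly monotone, hence bijective.

Let $A(s,t):=(s,t,0)$. The operator $(A^{\mathsf T}P^{-1}A)^{-1}$ belongs to $\mathcal C$. It is obtained by setting the third component of $P$ equal to zero and eliminating $w$, so it equals $H_{\lambda^2,\lambda^2,\psi}$. ∎

For a convex function $F$ on $U\times V^*$, let $C(F)$ be the projection of $\operatorname{dom}F$ on $U$, and put
$$h_F(u,v):=\sup_{v^*}\{\langle v^*,v\rangle-F(u,v^*)\}.$$
This function is concave in $u$ and convex in $v$. It is greater than $-\infty$ exactly when $u\in C(F)$. The following facts are part of the theory of saddle functions in [18].

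**Lemma 4.3.** *Let $F$ be proper and be the lower semicontinuous hull of a convex function $\Phi$ on $U\times V^*$.*

(a) *$\operatorname{ri}C(F)=\operatorname{ri}C(\Phi)$, and $h_F(u,\cdot)=h_\Phi(u,\cdot)$ for $u$ in this set.*

(b) *The convex set $D(F):=\{v:h_F(u,v)<\infty\}$ is nonempty and does not depend on $u\in\operatorname{ri}C(F)$.*

(c) *$F$ is determined by the set $\operatorname{ri}C(F)\times\operatorname{ri}D(F)$ and the restriction of $h_F$ to it.*

*Proof.* All references are to [18]. The domains of $F$ and $\Phi$ have the same relative interior, and it projects onto both $\operatorname{ri}C(F)$ and $\operatorname{ri}C(\Phi)$ (Theorem 6.6). If $(u,v_0^*)$ belongs to it, then
$$F(u,v^*)=\lim_{\theta\uparrow1}\Phi\big(u,(1-\theta)v_0^*+\theta v^*\big)$$
by Theorem 7.5. This gives (a).

If the concave function $h_F(\cdot,v)$ takes the value $+\infty$, it does so on all of $\operatorname{ri}C(F)$ (Theorem 7.2). For $u\in C(F)$, the function $F(u,\cdot)$ is closed and proper, so its conjugate $h_F(u,\cdot)$ is proper. This gives (b).

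For $u\in\operatorname{ri}C(F)$, the function $F(u,\cdot)$ is the conjugate of $h_F(u,\cdot)$, and the supremum may be restricted to $\operatorname{ri}D(F)$ (Corollary 12.2.2). This recovers $F$ over $\operatorname{ri}C(F)$, hence everywhere by Theorem 7.5. ∎

*Proof of* (d)⇒(a). Suppose that a model is given. Write $h_M,C_M,D_M$ for $h_{F_M},C(F_M),D(F_M)$. Let $\mathcal S$ be the set of shears in $\mathcal C$, and let $\Psi$ be the set of functions $\psi$ occurring in them. By Lemma 4.2 it suffices to show that every $\psi\in\Psi$ is affine.

The set $\mathcal S$ is closed under sums and contains every $H_{\alpha,\beta,0}$. For $A=\operatorname{diag}(r,\tau)$,
$$A^{\mathsf T}H_{\alpha,\beta,\psi}A=H_{r^2\alpha,\ \tau^2\beta,\ \tau\psi(r\,\cdot)}.\tag{6}$$
Using translations as well, we see that $\Psi$ is a vector space, invariant under affine changes of the variable.

*Step 1: a common domain.* By (4) and Lemma 4.3(a), for $S,T\in\mathcal L$,
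$$\operatorname{ri}C_{S+T}=\operatorname{ri}(C_S\cap C_T),\qquad h_{S+T}=h_S+h_T\quad\text{on }\operatorname{ri}C_{S+T}\times V.\tag{7}$$
Put $C:=\operatorname{ri}C_I$ and $\Omega:=C\times\operatorname{ri}D_I$. By induction, $\operatorname{ri}C_{nI}=C$ and $h_{nI}=nh_I$ on $C\times V$ for every integer $n\geqslant1$.

Let $S\in\mathcal S$. By (6) with $r=1$, $\tau=-1$, the map $S':=nI-I-S$ belongs to $\mathcal S$ for large $n$. Applying (7) to the sums $(I+S)+S'$ and $I+S$ gives $C\subset C_{I+S}\subset\overline C$. Hence $\operatorname{ri}C_{I+S}=C$, and on $C\times V$
$$h_{I+S}=h_I+h_S,\qquad nh_I=h_{I+S}+h_{S'},$$
where no term equals $-\infty$. It follows that $D_{I+S}=D_I$ and that $h_S$ is finite on $\Omega$. Being concave-convex, $h_S$ is then continuous on $\Omega$ [18, Theorem 35.1].

Writing $I+S+T$ as a sum in two ways, we get $h_{S+T}=h_S+h_T$ on $\Omega$ for $S,T\in\mathcal S$. By Lemma 4.3(c), the restriction of $h_S$ to $\Omega$ determines $F_{I+S}$. Since the model is injective, it determines $S$.

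*Step 2: a linear injection.* For $\psi\in\Psi$ choose $\alpha,\beta$ with $H_{\alpha,\beta,\psi}\in\mathcal S$, and define on $\Omega$
$$g_\psi:=h_{H_{\alpha,\beta,\psi}}-h_{H_{\alpha,\beta,0}}.$$
By Step 1, $g_\psi$ does not depend on $\alpha,\beta$, is additive in $\psi$, and vanishes identically only if $\psi=0$.

Let $A=\operatorname{diag}(r,\tau)$ with $r,\tau\geqslant1$, and put $\rho_A:=U_A\times V_A$. This map is invertible, and (5) gives $h_{A^{\mathsf T}SA}=h_S\circ\rho_A$ everywhere. Take $S=I$. Since $A^{\mathsf T}A-I\in\mathcal S$, Step 1 shows that $\rho_A^{-1}\Omega=\Omega$. By (6),
$$g_{\tau\psi(r\,\cdot)}=g_\psi\circ\rho_A\quad\text{on }\Omega.\tag{8}$$
For $\xi\in\Omega$, the additive function $\tau\mapsto g_{\tau\psi}(\xi)$ is therefore continuous on $[1,\infty)$, hence linear. So $\psi\mapsto g_\psi$ is linear and injective.

*Step 3: $g_\psi$ is biaffine on slices.* Let $E:=\operatorname{diag}(0,1)$ and $\beta\geqslant0$, so that $\beta E=E^{\mathsf T}(\beta I)E$. The function (5) for this composition is invariant under translations by $\ker U_E$, and it equals $+\infty$ unless $v^*$ annihilates $\ker V_E$. Both properties pass to its lower semicontinuous hull. Hence $h_{\beta E}$ is constant on each slice
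$$\Omega_\xi:=\Omega\cap\big(\xi+\ker U_E\times\ker V_E\big),\qquad\xi\in\Omega .$$
Each slice is a product of two convex sets.

If $H_{\alpha,\beta,\psi}\in\mathcal S$, then $H_{\alpha,\tau^2\beta,\tau\psi}\in\mathcal S$ for every real $\tau$, by (6). On $\Omega$ the corresponding function $h$ equals
$$h_{H_{\alpha,0,0}}+h_{\tau^2\beta E}+\tau g_\psi .$$
The middle term is constant on $\Omega_\xi$. So $h_{H_{\alpha,0,0}}+\tau g_\psi$ is concave-convex on $\Omega_\xi$ for every $\tau$. Divide by $|\tau|$ and let $\tau\to\pm\infty$. We find that both $g_\psi$ and $-g_\psi$ are concave-convex on $\Omega_\xi$. Thus $g_\psi$ is affine in each variable there, and so it is the restriction of a bilinear form in $(1,u)\in\mathbb R\times U$ and $(1,v)\in\mathbb R\times V$.

*Step 4: conclusion.* Let $A_j:=\operatorname{diag}(j,1)$ for $j=1,2,\dots$. Since $U$ and $V$ are finite dimensional, there are real numbers $\gamma_1,\dots,\gamma_m$, not all zero, with
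$$\sum_{j=1}^m\gamma_j\,(1\oplus U_{A_j})\otimes(1\oplus V_{A_j})=0 .$$
Let $\xi\in\Omega$ and $\psi\in\Psi$. Because $EA_j=E$, all the points $\rho_{A_j}\xi$ lie in $\Omega_\xi$. Step 3 gives $\sum_j\gamma_jg_\psi(\rho_{A_j}\xi)=0$. By (8) and Step 2, $\sum_j\gamma_j\psi(j\,\cdot)=0$. Applying this to the translates of $\psi$, we obtain
$$\sum_{j=1}^m\gamma_j\psi(a+js)=0\qquad(a,s\in\mathbb R).$$
Every mollification $\tilde\psi$ of $\psi$ satisfies the same identity. By Vandermonde's determinant, $\sum_j\gamma_jj^k\neq0$ for some $k<m$. Differentiating $k$ times at $s=0$ gives $\tilde\psi^{(k)}=0$. So $\tilde\psi$ is a Lipschitz polynomial, hence affine. Therefore $\psi$ is affine. ∎

**Corollary 4.4.** *For every $n\geqslant2$, the class of maximal monotone operators which are $n$-cyclically monotone has no finite dimensional convex model. For $n=2$ this is the class of all maximal monotone operators.*

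*Proof.* The class is stable by Theorem 3.1. It contains the nonaffine operator $N_+$. It also contains the nonsymmetric map $I+\varepsilon J$ for small $\varepsilon>0$, since the signed area of a closed $n$-gon is bounded by a constant times the sum of the squares of its sides. ∎

Some restriction on the size of a model is needed. If $F_M$ is the indicator function of the point $M$ in the vector space of all Lipschitz maps, both rules hold trivially. The "big convexification" of [19] also takes place in an infinite dimensional space.

## 5. Calculus rules without inversion

A model is not required to respect inversion, but Lemma 4.2 uses the fact that the class is closed under it. Without this closure, more operators have a natural representative. We include translations by writing the composition rule for affine maps: for $M:=A^{\mathsf T}N(a+A\,\cdot)$,
$$q_M(x,x^*)=\inf\{q_N(a+Ax,y^*)-\langle y^*,a\rangle:A^{\mathsf T}y^*=x^*\}.\tag{9}$$
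For a Lipschitz monotone map $M:X\to X$, let
$$W_M(x,y):=\int_0^1\langle M(x+t(y-x)),y-x\rangle\,dt$$
be its work along the segment from $x$ to $y$.

**Theorem 5.1.** *Let $\mathcal D$ be a family of everywhere defined Lipschitz monotone maps on Hilbert spaces. Suppose that $\mathcal D$ contains all such maps on $\mathbb R$ and is closed under sums and affine compositions. Its members have representatives satisfying* (1) *and* (9) *if and only if $W_M(x,\cdot)$ is convex for all $M\in\mathcal D$ and all $x$. These representatives are then unique and autoconjugate, and they are given by*
$$q_M(x,x^*)=\sup_y\{\langle x^*,y\rangle-W_M(x,y)\}.\tag{10}$$

*Proof.* Given such representatives, let $h_M(x,\cdot)$ be the conjugate of $q_M(x,\cdot)$. The function $h_M$ is concave-convex, and by (1) it is additive in $M$. From $q_M=c$ on $M$ and $q_M\geqslant f_M$ we get
$$\langle Mx,y-x\rangle\leqslant h_M(x,y)\leqslant\langle My,y-x\rangle.\tag{11}$$
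By (9), $h_M(x,y)=h_\mu(0,1)$, where $\mu(t):=\langle M(x+t(y-x)),y-x\rangle$.

Put $t_i:=i/n$ and $\delta_i:=\mu(t_i)-\mu(t_{i-1})$. For $1\leqslant i\leqslant n$, let $\mu_i$ equal $\mu-\mu(t_{i-1})$ on $[t_{i-1},t_i]$, equal $0$ to the left of this interval, and equal $\delta_i$ to the right. The remainder $\mu_0:=\mu-\sum_{i\geqslant1}\mu_i$ is nondecreasing and equals $\mu(0)$ on $[0,1]$. So $h_{\mu_0}(0,1)=\mu(0)$ by (11).

Let $i\geqslant1$. By (11), the convex function $h_{\mu_i}(0,\cdot)$ vanishes at $t_{i-1}$ and is at most $\delta_it$ for $t\geqslant0$. Its slopes are therefore at most $\delta_i$. The concave function $h_{\mu_i}(\cdot,1)$ is nonnegative on $(-\infty,1]$, so it is nonincreasing there. Hence
$$\delta_i(1-t_i)\leqslant h_{\mu_i}(t_i,1)\leqslant h_{\mu_i}(0,1)\leqslant\delta_i(1-t_{i-1}).$$
Summing and letting $n\to\infty$ gives
$$h_\mu(0,1)=\mu(0)+\int_0^1(1-t)\,d\mu(t)=\int_0^1\mu(t)\,dt .$$
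Thus $h_M=W_M$. This proves the convexity of $W_M(x,\cdot)$ and formula (10).

Conversely, suppose that the functions $W_M(x,\cdot)$ are convex, and define $q_M$ by (10). Since $W_M(x,y)=-W_M(y,x)$, the function $q_M$ is closed and convex, and
$$q_M^\#(y,y^*)=\sup_x\{\langle y^*,x\rangle+W_M(x,y)\}=q_M(y,y^*).$$
The function $W_M(x,\cdot)$ vanishes at $x$ and has gradient $Mx$ there. So $q_M\geqslant c$, with contact set $M$. Finally $W_M$ is additive in $M$ and commutes with affine compositions. The conjugacy rules for continuous convex functions then give (1) and (9). ∎

**Example 3.** If $M=\nabla\varphi+L$ is Lipschitz, with $\varphi$ convex and $L$ skew, then (10) gives $\varphi(x)+\varphi^*(x^*-Lx)$, the self-dual Lagrangian of [12].

**Example 4.** Let $R:\mathbb R^n\to\mathbb R^n$ be of class $C^2$, with compact support of diameter $d$. The second derivative of $W_R(x,\cdot)$ at $y$ in a unit direction $e$ is
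$$\int_0^1\big(t^2\langle D^2R(e,e),y-x\rangle+2t\langle DR\,e,e\rangle\big)\,dt,$$
the derivatives being taken at $x+t(y-x)$. This point lies in the support for a set of $t$ of measure at most $d/|y-x|$. So the integral is bounded in absolute value by $\lambda_0:=d\,\|D^2R\|_\infty+\|DR\|_\infty$. For $\lambda\geqslant\lambda_0$, the map $\lambda I+R$ therefore has the natural representative (10). If $R$ is not a gradient, this map is not of the form in Example 3, because the skew part of its derivative is not constant.
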